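# Explicit One-Step Estimates with Sharp Factors for Ritz Value Sums in Preconditioned Gradient Subspace Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ovtchinnikov proved that preconditioned gradient subspace iterations reduce the total error of a cluster of Ritz values at a rate independent of the distances inside the cluster. His estimate requires the cluster to be resolved on both sides and the preceding eigenvalues to be accurately approximated, and its coefficients are not written out. We remove the condition on one side of the cluster and both accuracy conditions, and we give the reduction factor in closed form. We also prove estimates that, for a symmetric positive definite problem and preconditioner, assume only that the $k$-th Ritz value has passed the $(k+1)$-st eigenvalue. Under this assumption, every sum of consecutive shifted-inverse Ritz value errors that ends with the $k$-th one contracts on each iteration, with no remainder term. The contraction factor accounts for the other vectors of the block through a product over their Ritz values. For trial spaces that use only the first $k$ residuals, the factor is asymptotically attained whenever these Ritz values interlace the eigenvalues. For the full block steepest descent, it is asymptotically attained when the other vectors are suitable eigenvectors.

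## 1 Introduction

We consider the computation of several smallest eigenvalues of the problem

$$Lu=\lambda Mu, \tag{1}$$

where $L$ and $M$ are symmetric positive definite operators in a Euclidean space $\mathcal E$ of dimension $N$. For large $N$, a standard approach is to iterate a subspace of small dimension $n$. On each iteration the subspace is enlarged by preconditioned residuals and then reduced to dimension $n$ by the Rayleigh–Ritz method. The block preconditioned steepest descent and the LOBPCG method [5] are of this kind.

Three properties are desirable in a convergence estimate for such methods. It should be *recursive*, so that it covers every method whose trial subspace contains that of the steepest descent. It should be *cluster robust*, so that it does not deteriorate when the computed eigenvalues approach each other. And it should be *explicit and sharp*. The estimates of [8, 10] for individual Ritz values have the first and the third property. The estimates of Ovtchinnikov [11] for sums of Ritz values have the first two.

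The aim of this paper is to obtain all three at once. We work under the assumption, also made in [11], that the last Ritz value of the group in question has passed the next eigenvalue. Theorems 1 and 2 need no other assumption on the current subspace. Theorem 3 is an explicit counterpart of the main theorem of [11], with three of its five conditions on the subspace removed. Theorem 4 identifies cases in which the convergence factors cannot be reduced.

The use of eigenvalue sums is due to [13, 11], and the comparison of an eigensolver with the steepest descent for a linear system goes back to [14] (see also [12]). Our proofs make this comparison without perturbation expansions. We represent the old and the new Ritz values by two small matrix pencils and relate them by exact inequalities. Sections 2 and 3 review earlier estimates, Section 4 states the new ones, and the appendix contains the auxiliary results.

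## 2 Preconditioned gradient methods

We write (1) as $Mu=\mu Lu$, with eigenvalues $\mu_0\ge\mu_1\ge\dots\ge\mu_{N-1}>0$ and $L$-orthonormal eigenvectors $u_j$. The largest $\mu_j$ are wanted. The Rayleigh quotient and the residual are

$$\mu(u)=\frac{(Mu,u)}{(Lu,u)},\qquad s(u)=(\mu(u)L-M)u .$$

The preconditioner is a symmetric operator $K$ such that

$$aL^{-1}\le K\le bL^{-1},\qquad 0<a\le b. \tag{2}$$

Throughout the paper we use the function

$$q(\kappa)=\frac{\kappa-1}{\kappa+1}.$$

The preconditioned steepest descent takes for $u^{i+1}$ a maximizer of $\mu(u)$ in $\operatorname{span}\{u^i,Ks(u^i)\}$. Its asymptotic convergence was studied by Samokish [14], and non-asymptotic estimates can be found in [4, 12]. A sharp estimate for the version with a fixed step is given in [6].

For the optimal step, the sharp estimate under (2) is due to Neymeyr [9]. If $\mu_k<\mu(u^i)\le\mu_{k-1}$, then

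$$\frac{\mu_{k-1}-\mu(u^{i+1})}{\mu(u^{i+1})-\mu_k}\le q\!\left(\frac ba\,\frac{\mu_{k-1}-\mu_{N-1}}{\mu_{k-1}-\mu_k}\right)^{2}\frac{\mu_{k-1}-\mu(u^i)}{\mu(u^i)-\mu_k}. \tag{3}$$

The factor in (3) is close to 1 when $\mu_k$ is close to $\mu_{k-1}$. This is the reason for iterating subspaces.

## 3 Preconditioned gradient subspace iterations

Let $\mathcal I^i$ be a subspace of dimension $n<N$. Denote its Ritz values by $\mu_0^i\ge\dots\ge\mu_{n-1}^i$, its $L$-orthonormal Ritz vectors by $u_j^i$, and the residuals by $s_j^i=s(u_j^i)$. We consider iterations in which $\mathcal I^{i+1}$ is spanned by the Ritz vectors for the $n$ largest Ritz values in a trial subspace

$$\mathcal X^i\supset\mathcal I^i+\operatorname{span}\{Ks_j^i\}_{j=0}^{p-1},\qquad p\le n. \tag{4}$$

For $p=n$ this is the class studied in [11]. It contains the block preconditioned steepest descent (equality in (4)), LOBPCG and the block generalized Davidson method. By the minimax principle, $\mu_j^i\le\mu_j^{i+1}\le\mu_j$.

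Bramble, Pasciak and Knyazev [1] obtained a cluster robust rate for a fixed-step iteration, under an initial condition that depends on the distances between eigenvalues. Neymeyr [8] extended the sharp fixed-step estimate to each Ritz value of a block, and Neymeyr and Zhou [10] did the same for (3). These two extensions are recursive, but they show no gain from increasing $n$.

Zhou and Neymeyr [16, 17] derived cluster robust multi-step estimates for individual Ritz values. There the preconditioner enters through a modified quality parameter connected with auxiliary iterates. For iterations defined by a function of the matrix, which excludes general preconditioners, cluster robust estimates are given in [4] and majorization estimates in [15].

The result closest to ours concerns the sums

$$e^i_{l,k}=\sum_{j=l}^{k-1}(\mu_j-\mu_j^i).$$

Theorem 3 of [11] takes $p=n$ and $0<l<k<m\le n$. It assumes that

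$$\mu^i_{m-1}>\mu_m,\qquad \mu^i_{k-1}>\mu_k,\qquad \mu^i_{l-1}>\mu_l, \tag{5}$$

and that $e^i_{0,l}$ satisfies two smallness conditions, numbered (20) and (21) there. The first of these becomes more restrictive as $b/a$ or $k-l$ grows, and both do as $\mu^i_{l-1}-\mu_l$ decreases. The conclusion is

$$e^{i+1}_{l,k}\le\frac{\hat q_i^2+\hat\epsilon_i}{1+\hat\epsilon_i}\,e^i_{l,k},\qquad \hat q_i=q\!\left((1+t_i^2)^2\,\frac ba\,\frac{\mu^i_{k-1}}{\mu^i_{k-1}-\mu_m}\right). \tag{6}$$

Here $t_i$ is the tangent of the largest angle between the spans of the first $m$ Ritz vectors and the first $m$ eigenvectors. The term $\hat\epsilon_i$ is $b/a$ times a combination of squared residual norms and squared tangents, whose coefficients are not written out. Theorems 1 and 2 of [11] give similar estimates for $l=0$.

## 4 New convergence estimates

Fix $0<k\le n$ and assume that $\mu^i_{k-1}>\mu_k$. We call $u^i_k,\dots,u^i_{n-1}$ the *guard vectors* and define

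$$\kappa_i=\frac ba\,\frac{\mu_{k-1}-\mu_{N-1}}{\mu_{k-1}-\mu_k}\prod_{j=k}^{n-1}\min\left\{1,\frac{\mu_{k-1}-\mu^i_j}{\mu_{k-1}-\mu_{j+1}}\right\},\qquad q_i=q(\kappa_i). \tag{7}$$

Empty products equal 1. The first result measures the errors after a shift and an inversion:

$$\delta_j^i=\frac1{\mu^i_j-\mu_k}-\frac1{\mu_j-\mu_k}=\frac{\mu_j-\mu_j^i}{(\mu_j-\mu_k)(\mu_j^i-\mu_k)},\qquad j<k.$$

**Theorem 1.** *Let $K$ satisfy (2), let $k\le p$, and let $\mu^i_{k-1}>\mu_k$. Then, for the scheme (4) and every $0\le l<k$,*

$$\sum_{j=l}^{k-1}\delta_j^{i+1}\le q_i^2\sum_{j=l}^{k-1}\delta_j^i. \tag{8}$$

*Proof.* For $c<\mu_{N-1}$ the operator $M-cL$ is positive definite. Replacing $M$ by it preserves the Ritz vectors, the residuals and all differences of eigenvalues and Ritz values (this shift is also used in [7]). Lemmas 7 and 9, applied to the shifted problem, give (8) with $c$ in place of $\mu_{N-1}$ in the numerator of (7). Let $c\to\mu_{N-1}$. □

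The second result concerns the unweighted sums.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $0\le l<k$,*

$$e^{i+1}_{l,k}\le\frac{q_i^2+\epsilon_i^0}{1+\epsilon_i^0}\,e^i_{l,k},\qquad \epsilon^0_i=q_i^2\,\frac{e^i_{l,k}}{\mu^i_{k-1}-\mu_k}. \tag{9}$$

*Proof.* Use the same shift, Lemma 7 and the second inequality of Lemma 9. □

Theorems 1 and 2 do not use the residuals of the guard vectors. The next theorem does, and it is the direct counterpart of (6).

**Theorem 3.** *Let $K$ satisfy (2), let $0<k\le m\le p$, and let $\mu^i_{k-1}>\mu_k$ and $\mu^i_{m-1}>\mu_m$. Then, for the scheme (4) and every $0\le l<k$,*

$$e^{i+1}_{l,k}\le\frac{q_*^2+\epsilon_i}{1+\epsilon_i}\,e^i_{l,k},\qquad q_*=q\!\left(\frac ba\,\frac{\mu_{k-1}-\mu_{N-1}}{\mu_{k-1}-\mu_m}\right), \tag{10}$$

*where*

$$\epsilon_i=q_*^2\left(\omega_i\Big(1+\frac{e^i_{l,k}}{\mu^i_{k-1}-\mu_k}\Big)-1\right),\qquad 
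\omega_i=\prod_{j=k}^{m-1}\Big(1+\frac{\mu_j-\mu_j^i}{\mu^i_j-\mu_m}\Big)\Big(1+\frac{\mu_j-\mu^i_j}{\mu_{k-1}-\mu_j}\Big).$$

*Proof.* With the same shift, Lemma 8 shows that the second inequality of Lemma 9 holds with

$$\gamma=\frac{q_*^2\omega_i}{1-q_*^2+q_*^2\omega_i}.$$

For this $\gamma$ it reads $e^i_{l,k}-e^{i+1}_{l,k}\ge(1-q_*^2)\,e^i_{l,k}/(1+\epsilon_i)$, which is (10). □

The last result concerns the sharpness of $q_i$ and $q_*$.

**Theorem 4.** *Let $0<k\le n\le N-2$, $\mu_{k-1}>\mu_k$ and $0<a\le b$. Let numbers $\vartheta_j\in[\mu_{j+1},\mu_j]$, $k\le j<n$, be given. Then there exist $K$ satisfying (2) and a family of subspaces $\mathcal I^i$, along which $\mu_j^i\to\mu_j$ for $j<k$ and $\mu^i_j\to\vartheta_j$ for $j\ge k$, with the following property. If (4) holds with equality and $p=k$, then for every $l<k$*

$$\lim\frac{\sum_{j=l}^{k-1}\delta_j^{i+1}}{\sum_{j=l}^{k-1}\delta_j^{i}}=\lim\frac{e^{i+1}_{l,k}}{e^i_{l,k}}=\lim q_i^2 .$$

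*Suppose in addition that, for some $k\le m\le n$, we have $\vartheta_j=\mu_j$ for $j<m$ and $\vartheta_j=\mu_{j+1}$ for $j\ge m$. Then the same is true with $p=n$, and the limit equals $q_*^2$.*

*Proof.* See Section A.6. □

**Remark 1.** Ritz values do not decrease. Hence the assumptions of Theorems 1–3 persist once they hold, and $q_i$, $\epsilon_i^0$ and $\epsilon_i$ do not increase with $i$. In particular, if $k\le p$ and $\mu^0_{k-1}>\mu_k$, then

$$e^i_{l,k}\le(\mu_l-\mu_k)^2\,(q_0q_1\cdots q_{i-1})^2\sum_{j=l}^{k-1}\delta_j^0 .$$

Taking $k=m$ and $l=0$ here shows that $\epsilon_i$ in Theorem 3 tends to zero geometrically.

**Remark 2.** Each estimate concerns a single iteration, so $K$ may change from one iteration to the next, subject to (2).

We now compare these results with (6). Theorem 3 needs neither the last condition in (5) nor the two smallness conditions. Thus $l$ may lie inside a cluster, or even inside a multiple eigenvalue. The eigenvalues and Ritz values with indices below $l$ do not enter (10) at all.

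The factor $q_*$ is smaller than $\hat q_i$ and does not depend on the iterate. By Theorem 4 it cannot be reduced for the block steepest descent when $n\le N-2$. The term $\epsilon_i$ is an explicit function of eigenvalues and Ritz values, and it stays bounded as $b/a\to\infty$. We do not claim that $\epsilon_i$ is the smallest possible. Theorems 1 and 2 dispense with the first condition in (5) as well.

Next we compare with the sharp estimate of [10]. If we take $l=k-1$ in (8) and drop the product from (7), we obtain that estimate for a Ritz value $\mu^i_{k-1}>\mu_k$. Theorem 1 strengthens it in two ways.

First, the same factor serves for all sums ending at $k-1$, however close $\mu_0,\dots,\mu_{k-1}$ are to each other. Second, every guard Ritz value with $\mu_j^i>\mu_{j+1}$ makes the factor strictly smaller. As the guard Ritz values approach $\mu_k,\dots,\mu_{n-1}$, the product telescopes and the gap $\mu_{k-1}-\mu_k$ in (7) is replaced by $\mu_{k-1}-\mu_n$. Formula (7) therefore describes the transition from the single-vector factor to the cluster robust one.

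Two limitations are shared with [11]. The estimates say nothing until $\mu_{k-1}^i$ has passed $\mu_k$, whereas those of [8, 10] also apply earlier. And although they hold for LOBPCG, they do not reflect its acceleration over the steepest descent.

## A Proofs

### A.1 Notation

Replacing $M$, $K$ and $u$ by $L^{-1/2}ML^{-1/2}$, $L^{1/2}KL^{1/2}$ and $L^{1/2}u$, we may assume that $L=I$ and $aI\le K\le bI$. Symmetric operators are identified with their quadratic forms, and $T[y]=(Ty,y)$. A scalar added to an operator stands for that multiple of the identity.

We fix $i$ and write

$$\mathcal I=\mathcal I^i,\quad \mathcal X=\mathcal X^i,\quad \theta_j=\mu_j^i,\quad \theta_j'=\mu_j^{i+1},\quad \nu=\mu_k,\quad J=M-\nu .$$

We assume throughout that $\theta_{k-1}>\nu$. Let $U$ be the matrix with columns $u_0^i,\dots,u^i_{k-1}$, and let $\mathcal U$ be its range. Put

$$\Theta=\operatorname{Diag}(\theta_0,\dots,\theta_{k-1}),\qquad R=MU-U\Theta,$$

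$$A_0=(\Theta-\nu)^{-1},\qquad B_0=\Theta^{-1},\qquad C_0=(A_0-B_0)/\nu=A_0B_0 .$$

The columns of $R$ are the vectors $-s_j^i$, $j<k$, and they are orthogonal to $\mathcal I$.

For $0\le\tau\le\nu$ and $y\in\mathcal E$ define

$$c_\tau(y)=(\Theta-\tau)^{-1}U^T(M-\tau)y,\qquad Q_\tau[y]=(M-\tau)[y-Uc_\tau(y)].$$

Since $U^T(M-\tau)(y-Uc_\tau(y))=0$, we have

$$(M-\tau)[y-Uc_\tau(y)+Uc]=Q_\tau[y]+(\Theta-\tau)[c],\qquad c\in\mathbb R^k. \tag{11}$$

Thus $Q_\tau[y]=\min_{x\in\mathcal U}(M-\tau)[y+x]$. This quantity is concave in $\tau$ and depends only on $y$ modulo $\mathcal U$. We also define

$$\hat L=(Q_0-Q_\nu)/\nu,\qquad T_t=t\hat L-Q_0\quad(t\in\mathbb R).$$

For $y\perp\mathcal U$ we have $c_\tau(y)=(\Theta-\tau)^{-1}R^Ty$, and hence

$$Q_0[y]=M[y]-B_0[R^Ty],\qquad \hat L[y]=\|y\|^2+C_0[R^Ty]. \tag{12}$$

For $t>\nu$, $r\in\operatorname{range}R$ and a subspace $\mathcal Y$, let

$$G_t(r,\mathcal Y)=\sup_{y\in\mathcal Y}\big(2(r,y)-T_t[y]\big).$$

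This is finite by Lemma 3 below. We call $\sigma\in(0,1]$ *admissible* if

$$G_t(r,\mathcal X)\ge\sigma\,G_t(r,\mathcal E)\qquad\text{for all }t\ge\mu_{k-1},\ r\in\operatorname{range}R. \tag{13}$$

Condition (13) concerns only Galerkin approximations to linear systems. We find admissible values in A.4 and convert them into eigenvalue estimates in A.5.

### A.2 General auxiliary results

We use the following standard facts (see, e.g., [3]).

**(F1)** If $D>0$, then $D^{-1}[c]\ge2(v,c)-D[v]$ for all $v$ and $c$.

**(F2)** (Kantorovich inequality.) If $\hat K>0$, $T>0$, and the ratio of the extreme eigenvalues of $\hat KT$ is at most $\kappa$, then

$$(f,\hat Kf)^2\ge(1-q(\kappa)^2)\,T[\hat Kf]\,T^{-1}[f].$$

**(F3)** Let the symmetric pencil $(C,B)$, that is, $Cv=\xi Bv$ with $B>0$, have eigenvalues $\xi_0\le\dots\le\xi_{k-1}$. The eigenvalues of its restriction to a subspace $\mathcal V$ of dimension $k-l$, in increasing order, are at most $\xi_l,\dots,\xi_{k-1}$ respectively. Taking traces gives two consequences:

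- The sum of $C[v]/B[v]$ over a $B$-orthogonal basis of $\mathcal V$ is at most $\sum_{j\ge l}\xi_j$.
- If $C>0$ on $\mathcal V$, then $\xi_l>0$, and the sum of $B[v]/C[v]$ over a $C$-orthogonal basis of $\mathcal V$ is at least $\sum_{j\ge l}1/\xi_j$.

**Lemma 1.** *Let $\mathcal F$ be a subspace of a Euclidean space $\mathcal H$. Let $\tilde K$, $W$ and $T$ be symmetric operators in $\mathcal H$ such that*

$$aI\le\tilde K\le bI,\qquad W\ge0,\qquad \operatorname{range}W\subset\mathcal F,\qquad \alpha(I+W)\le T\le\beta(I+W),$$

*where $\alpha>0$, and let $\kappa\ge b\beta/(a\alpha)$. Then for every $z\in\mathcal H$ there is $y\in\tilde K\mathcal F$ such that $y-z\perp\mathcal F$ and $(1-q(\kappa)^2)\,T[y]\le T[z]$.*

*Proof.* Let $\hat K=(\tilde K^{-1}+b^{-1}W)^{-1}$. Then $b^{-1}(I+W)\le\hat K^{-1}\le a^{-1}(I+W)$, so the spectrum of $\hat KT$ lies in $[a\alpha,b\beta]$.

Since $\hat K>0$, there is $f\in\mathcal F$ such that $y=\hat Kf$ satisfies $y-z\perp\mathcal F$. Moreover, $y=\tilde K(f-b^{-1}Wy)\in\tilde K\mathcal F$. If $f=0$, there is nothing more to prove. Otherwise (F2) and the Cauchy–Schwarz inequality give

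$$(1-q(\kappa)^2)\,T[y]\,T^{-1}[f]\le(f,y)^2=(f,z)^2\le T^{-1}[f]\,T[z].\qquad\square$$

**Lemma 2.** *Let $B_0,C_0,B,C$ be any symmetric positive definite $k$-by-$k$ matrices with $B\ge B_0$ and $C\le C_0$, and let $0\le\gamma<1$. Enumerate the eigenvalues of pencils in increasing order, starting from 0. Let $1/d_j$ and $1/d_j'$ be the eigenvalues of $(C_0,B_0)$ and $(C,B)$. Suppose that, for each $j$, the $j$-th eigenvalue of $(C-\gamma C_0,\,B-\gamma B_0)$ is at most $1/d_j^*$, where $d_j^*\ge d_j$. Then, for any $0\le l<k$ and with all sums taken over $l\le j<k$,*

$$\sum\Big(\frac1{d_j'}-\frac1{d_j^*}\Big)\le\gamma\sum\Big(\frac1{d_j}-\frac1{d^*_j}\Big), \tag{14}$$

$$\sum(d_j'-d_j)\ge\frac{(1-\gamma)e}{1+\gamma e/d_{k-1}},\qquad\text{where } e=\sum(d_j^*-d_j). \tag{15}$$

*Proof.* Let $\mathcal V$ be spanned by the eigenvectors of $(C,B)$ with indices $l,\dots,k-1$.

To prove (14), take a basis $v_l,\dots,v_{k-1}$ of $\mathcal V$ that is $B$-orthonormal and $B_0$-orthogonal. Put

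$$\beta_j=B_0[v_j]\in(0,1],\qquad x_j'=C[v_j],\qquad x_j=C_0[v_j]/\beta_j\ge x_j'.$$

Then

$$x_j^*\equiv\frac{(C-\gamma C_0)[v_j]}{(B-\gamma B_0)[v_j]}=x_j'-\frac{\gamma\beta_j}{1-\gamma\beta_j}(x_j-x_j')\ge x'_j-\frac{\gamma}{1-\gamma}(x_j-x'_j),$$

that is, $x_j'\le\gamma x_j+(1-\gamma)x_j^*$. By the choice of $\mathcal V$ we have $\sum x_j'=\sum1/d_j'$. By (F3) we have $\sum x_j\le\sum1/d_j$ and $\sum x_j^*\le\sum1/d_j^*$. This gives (14).

To prove (15), take instead a basis of $\mathcal V$ that is $C_0$-orthonormal and $C$-orthogonal. Put

$$\alpha_j=C[v_j]\in(0,1],\qquad y_j=B_0[v_j],\qquad y_j'=B[v_j]/\alpha_j,$$

and let $d=d_{k-1}$ and $\Gamma=\sum(d_j'-d_j)$. Then $y_j'\ge\alpha_jy_j'\ge y_j\ge d$. Also $\sum y_j'=\sum d_j'$, and $\sum y_j\ge\sum d_j$ by (F3). Hence $\Gamma_1=\sum(y_j'-y_j)$ satisfies $0\le\Gamma_1\le\Gamma$, and

$$1/\alpha_j\le y_j'/y_j\le1+\Gamma/d .$$

Let $w=1-\gamma(1+\Gamma/d)$. If $w\le0$, then $\gamma>0$ and $\Gamma\ge(1-\gamma)d/\gamma$, which implies (15).

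Let $w>0$. Then $\alpha_j-\gamma\ge w\alpha_j>0$. Thus $C-\gamma C_0$ is positive definite on $\mathcal V$, and the basis is orthogonal with respect to it. Furthermore,

$$\frac{(B-\gamma B_0)[v_j]}{(C-\gamma C_0)[v_j]}=y_j+\frac{\alpha_j}{\alpha_j-\gamma}(y_j'-y_j)\le y_j+\frac{y_j'-y_j}{w}.$$

By (F3), $\sum d_j^*\le\sum y_j+\Gamma_1/w$. Since $\sum y_j=\sum d_j+\Gamma-\Gamma_1$ and $w\le1$, we obtain

$$e\le\Gamma-\Gamma_1+\Gamma_1/w\le\Gamma/w.$$

Therefore $e(1-\gamma-\gamma\Gamma/d)\le\Gamma$, which is (15). □

### A.3 Auxiliary results for the Rayleigh–Ritz approximation

**Lemma 3.** *The eigenvalues $\hat\mu_k\ge\dots\ge\hat\mu_{N-1}$ of the pencil $(Q_0,\hat L)$ on $\mathcal U^\perp$ satisfy $0<\hat\mu_j\le\mu_j$. In particular, $Q_\nu\le0$ and $(t-\nu)\hat L\le T_t\le t\hat L$.*

*Proof.* Positivity follows from $M>0$. By concavity, for $0\le\tau\le\nu$,

$$Q_\tau\ge(1-\tau/\nu)Q_0+(\tau/\nu)Q_\nu=Q_0-\tau\hat L .$$

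Suppose that $\hat\mu_j>\mu_j$, and take $\tau=\mu_j$. Then $Q_\tau$ is positive definite on a subspace $\mathcal W\subset\mathcal U^\perp$ of dimension $j-k+1$. By (11), $M-\mu_j$ is positive definite on $\mathcal U+\mathcal W$. This subspace has dimension $j+1$, which contradicts the minimax principle. □

For $t>\nu$, $v\in\mathbb R^k$ and $y\in\mathcal E$, put $\rho=t/(t-\nu)$ and

$$\Phi_t(v,y)=2\big(v,c_\nu(y)-c_0(y)\big)-Q_0[y]/\rho+Q_\nu[y].$$

We have $c_\nu(y)-c_0(y)=\nu C_0R^Ty$, as one checks separately for $y\in\mathcal U$ and for $y\perp\mathcal U$. Also $Q_0/\rho-Q_\nu=(\nu/t)T_t$. Replacing $y$ by $ty$, we find that for any subspace $\mathcal Y$

$$\sup_{y\in\mathcal Y}\Phi_t(v,y)=\nu t\,G_t(RC_0v,\mathcal Y). \tag{16}$$

The next two lemmas bound this supremum from above for $\mathcal Y=\mathcal X$ and from below for $\mathcal Y=\mathcal E$.

**Lemma 4.** *There exist symmetric positive definite matrices $B\ge B_0$ and $C\le C_0$ such that $(C,B)$ has the eigenvalues $1/(\theta_j'-\nu)$, $j<k$, and for all $t>\nu$ and $v\in\mathbb R^k$*

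$$t\,G_t(RC_0v,\mathcal X)\le(C_0-C)[v]+\frac{(B-B_0)[v]}{t-\nu}. \tag{17}$$

*Proof.* Let $\pi$ be the orthogonal projection onto the span of the first $k$ Ritz vectors in $\mathcal X$. The other Ritz values in $\mathcal X$ lie in $(0,\nu]$. Hence

$$M[w]\ge M[\pi w],\qquad J[w]\le J[\pi w]\qquad(w\in\mathcal X). \tag{18}$$

For $Z=\pi U$ this gives $Z^TJZ\ge\Theta-\nu>0$ and $Z^TMZ\le\Theta$. In particular, the columns of $Z$ form a basis of the range of $\pi$. Put

$$A=(Z^TJZ)^{-1}\le A_0,\qquad B=(Z^TMZ)^{-1}\ge B_0,\qquad C=(A-B)/\nu\le C_0 .$$

The eigenvalues of $(A,B)$ are $\theta_j'/(\theta_j'-\nu)$. Hence those of $(C,B)$ are $1/(\theta_j'-\nu)$, and $C>0$.

Define a linear map $\zeta$ by $\pi w=Z\zeta(w)$. Then $\zeta(Uc)=c$, and (18) becomes

$$M[w]\ge B^{-1}[\zeta(w)],\qquad J[w]\le A^{-1}[\zeta(w)].$$

Let $y\in\mathcal X$. First take $w=y-Uc_0(y)+\rho UB_0v$. By (11) and (F1),

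$$Q_0[y]+\rho^2B_0[v]=M[w]\ge2\rho\big(v,\zeta(y)-c_0(y)+\rho B_0v\big)-\rho^2B[v],$$

that is,

$$2\big(v,\zeta(y)-c_0(y)\big)-Q_0[y]/\rho\le\rho\,(B-B_0)[v]. \tag{19}$$

Next take $w=y-Uc_\nu(y)+Uc$ with $c=Av-\zeta(y)+c_\nu(y)$, so that $\zeta(w)=Av$. By (11) and (F1),

$$A[v]\ge J[w]=Q_\nu[y]+A_0^{-1}[c]\ge Q_\nu[y]+2(v,c)-A_0[v],$$

that is,

$$2\big(v,c_\nu(y)-\zeta(y)\big)+Q_\nu[y]\le(A_0-A)[v]. \tag{20}$$

Adding (19) and (20), and using $\rho-1=\nu/(t-\nu)$, we obtain

$$\Phi_t(v,y)\le(A_0-A)[v]+\rho(B-B_0)[v]=\nu(C_0-C)[v]+\frac{\nu}{t-\nu}(B-B_0)[v].$$

Now (17) follows from (16). □

**Lemma 5.** *Let $j<k$ and $t=\mu_j$. There is a subspace of $\mathbb R^k$ of dimension $j+1$ on which*

$$t\,G_t(RC_0v,\mathcal E)\ge C_0[v]-\frac{B_0[v]}{t-\nu}. \tag{21}$$

*Proof.* For $u\in\operatorname{span}\{u_0,\dots,u_j\}$ put $v=(\Theta-\nu)c_\nu(u)$. By (11),

$$M[u]=Q_0[u]+\Theta[c_0(u)],\qquad J[u]=Q_\nu[u]+A_0[v].$$

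If $v=0$, then $J[u]=Q_\nu[u]\le0$, and so $u=0$. Hence the vectors $v$ fill a subspace of dimension $j+1$. The two identities also give

$$\Phi_t(v,u)=\big(J[u]-M[u]/\rho\big)+A_0[v]+\big(\Theta[c_0(u)]/\rho-2(v,c_0(u))\big).$$

The first bracket equals $(\nu/t)(M-t)[u]\ge0$. The last is at least $-\rho B_0[v]$ by (F1). Since $A_0-\rho B_0=\nu\big(C_0-B_0/(t-\nu)\big)$, inequality (21) follows from (16). □

### A.4 Auxiliary results for gradient type eigensolvers

Let $V$ be the matrix of guard vectors, and put $\Theta_g=\operatorname{Diag}(\theta_k,\dots,\theta_{n-1})$ and $R_g=MV-V\Theta_g$. If $k=n$, the terms containing these matrices are absent. Since $R^TV=0$, (12) gives, for $y\perp\mathcal I$,

$$\hat L[y+Vc]=\hat L[y]+\|c\|^2,\qquad Q_0[y+Vc]=Q_0[y]+2(R_g^Ty,c)+\Theta_g[c]. \tag{22}$$

For $\tau$ outside the spectrum of $\Theta_g$, define a form on $\mathcal I^\perp$ by

$$S_\tau[y]=T_\tau[y]-(\tau-\Theta_g)^{-1}[R_g^Ty]. \tag{23}$$

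If $t>\nu$, then $t-\Theta_g>0$, and (22) shows that $S_t[y]=\min_{x\in\mathcal I}T_t[y+x]$. By Lemma 3, $S_t$ is then positive definite. Any $r\in\operatorname{range}R$ is orthogonal to $\mathcal I$, and $\mathcal I\subset\mathcal X$. Therefore

$$G_t(r,\mathcal E)=S_t^{-1}[r],\qquad G_t(r,\mathcal X)\ge\frac{(r,y)^2}{S_t[y]}\quad(0\ne y\in\mathcal X\cap\mathcal I^\perp). \tag{24}$$

Let $\tilde K$ be the compression of $K$ to $\mathcal I^\perp$. Then $aI\le\tilde K\le bI$, and by (4) we have $\tilde Ks_j^i\in\mathcal X\cap\mathcal I^\perp$ for $j<p$.

**Lemma 6.** *For every nonzero $y\perp\mathcal I$ there are numbers $\eta_k\ge\dots\ge\eta_n>0$ such that $\eta_j\le\mu_j$ for $k\le j\le n$, $\ \eta_{j+1}\le\theta_j\le\eta_j$ for $k\le j<n$, and*

$$S_\tau[y]=\hat L[y]\,(\tau-\eta_n)P(\tau),\qquad P(\tau)=\prod_{j=k}^{n-1}\frac{\tau-\eta_j}{\tau-\theta_j}. \tag{25}$$

*Proof.* Let $\eta_j$ be the eigenvalues of $(Q_0,\hat L)$ restricted to $\operatorname{range}V+\operatorname{span}\{y\}$. By Lemma 3 and the minimax principle, $0<\eta_j\le\mu_j$.

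By (22), the columns of $V$ and the vector $y/\hat L[y]^{1/2}$ form an $\hat L$-orthonormal basis of this subspace. In this basis the matrix of $Q_0$ is $\Theta_g$ bordered by one row and one column. Cauchy's theorem gives the interlacing, and the Schur determinant formula gives

$$\prod_{j=k}^n(\tau-\eta_j)=\det(\tau-\Theta_g)\,\frac{S_\tau[y]}{\hat L[y]}.\qquad\square$$

**Lemma 7.** *Let $p\ge k$, and for $t>\nu$ let*

$$h(t)=\frac t{t-\nu}\prod_{j=k}^{n-1}\min\Big\{1,\frac{t-\theta_j}{t-\mu_{j+1}}\Big\}.$$

*Then $\sigma=1-q\big(\tfrac ba\,h(\mu_{k-1})\big)^2$ is admissible.*

*Proof.* Put $\bar\eta_k=\nu$ and $\bar\eta_{j+1}=\min\{\mu_{j+1},\theta_j\}$ for $k\le j<n$. Then

$$h(t)=\frac t{t-\bar\eta_n}\prod_{j=k}^{n-1}\frac{t-\theta_j}{t-\bar\eta_j}.$$

Since $\bar\eta_n>0$ and $\theta_j\le\bar\eta_j$, each factor is non-increasing in $t>\nu$, and so is $h$. The numbers in Lemma 6 satisfy $\eta_j\le\bar\eta_j$. Hence, on $\mathcal I^\perp$,

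$$\frac t{h(t)}\,\hat L\le S_t\le T_t\le t\hat L,\qquad \hat L=I+RC_0R^T .$$

Let $t\ge\mu_{k-1}$ and $0\neq r\in\operatorname{range}R$. Apply Lemma 1 with $\mathcal H=\mathcal I^\perp$, $\mathcal F=\operatorname{range}R$, $W=RC_0R^T$, $T=S_t$ and $z=S_t^{-1}r$. It gives $y\in\mathcal X\cap\mathcal I^\perp$ such that

$$(r,y)=(r,z)=S_t[z]>0,\qquad \sigma S_t[y]\le S_t[z].$$

Now (13) follows from (24). □

**Lemma 8.** *Let $k\le m\le p$ and $\theta_{m-1}>\mu_m$. Let $\omega=\omega_i$ be as in Theorem 3, and let*

$$\bar q=q\Big(\frac ba\,\frac{\mu_{k-1}}{\mu_{k-1}-\mu_m}\Big).$$

*Then $\sigma=(1-\bar q^2)/(1-\bar q^2+\bar q^2\omega)$ is admissible.*

*Proof.* Condition (13) involves only $\mathcal U$ and $\mathcal X$. We may therefore replace $\mathcal I$ by the span of its first $m$ Ritz vectors, that is, assume $n=m$. Let $\mathcal F=\operatorname{range}R+\operatorname{range}R_g$, so that $\tilde K\mathcal F\subset\mathcal X\cap\mathcal I^\perp$. By (12) and (23),

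$$\frac{S_{\mu_m}-S_0}{\mu_m}=I+W,\qquad W=RC_0R^T+R_g\Theta_g^{-1}(\Theta_g-\mu_m)^{-1}R_g^T\ge0 .$$

For $t\ge\mu_{k-1}$ define

$$H=S_0+t(I+W)=S_{\mu_m}+(t-\mu_m)(I+W).$$

This is the linear extrapolation of $S_\tau$ from $\tau=0$ and $\tau=\mu_m$ to $\tau=t$. Since $T_\tau$ is affine in $\tau$, it follows from (23) that

$$(H-S_t)[y]\ \text{ depends only on }R_g^Ty. \tag{26}$$

In Lemma 6 we have $\mu_m<\theta_j\le\eta_j$ for $k\le j<m$, so that $0<P(0)\le P(\mu_m)$. We also have $0<\eta_m\le\mu_m$. Hence $S_0\le0\le S_{\mu_m}$, and

$$(t-\mu_m)(I+W)\le H\le t(I+W). \tag{27}$$

Moreover, by (25),

$$H[y]=\hat L[y]\,\frac{t(\mu_m-\eta_m)P(\mu_m)+(t-\mu_m)\eta_mP(0)}{\mu_m}\le\hat L[y]\,(t-\eta_m)P(\mu_m)=\frac{P(\mu_m)}{P(t)}\,S_t[y].$$

Since $\theta_j\le\eta_j\le\mu_j$ and $t\ge\mu_{k-1}$,

$$\frac{P(\mu_m)}{P(t)}\le\prod_{j=k}^{m-1}\frac{\mu_j-\mu_m}{\theta_j-\mu_m}\cdot\frac{t-\theta_j}{t-\mu_j}\le\omega .$$

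Thus $H\le\omega S_t$.

Let $0\ne r\in\operatorname{range}R$ and $z=S_t^{-1}r$. By (27) and Lemma 1 with $T=H$, there is $y\in\tilde K\mathcal F$ with $y-z\perp\mathcal F$ and $(1-\bar q^2)H[y]\le H[z]$. In particular, $(r,y)=S_t[z]$ and $R_g^Ty=R_g^Tz$. By (26),

$$S_t[y]-S_t[z]=H[y]-H[z]\le\frac{\bar q^2}{1-\bar q^2}\,H[z]\le\frac{\bar q^2\omega}{1-\bar q^2}\,S_t[z].$$

Hence $\sigma S_t[y]\le S_t[z]$, and (13) follows from (24). □

### A.5 An auxiliary result related to Theorems 1–3

**Lemma 9.** *Let $\sigma$ be admissible and let $\gamma=1-\sigma$. Then for every $0\le l<k$*

$$\sum_{j=l}^{k-1}\delta_j^{i+1}\le\gamma\sum_{j=l}^{k-1}\delta_j^i,\qquad\quad e^i_{l,k}-e^{i+1}_{l,k}\ge\frac{(1-\gamma)\,e^i_{l,k}}{1+\gamma\, e^i_{l,k}/(\theta_{k-1}-\nu)}.$$

*Proof.* Take $B$ and $C$ from Lemma 4. Let $j<k$ and $t=\mu_j$. On the subspace of Lemma 5, inequalities (21), (13) and (17) give

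$$\sigma\Big(C_0[v]-\frac{B_0[v]}{t-\nu}\Big)\le(C_0-C)[v]+\frac{(B-B_0)[v]}{t-\nu},$$

that is,

$$(C-\gamma C_0)[v]\le\frac{(B-\gamma B_0)[v]}{\mu_j-\nu}.$$

This subspace has dimension $j+1$, and $B-\gamma B_0\ge\sigma B_0>0$. By the minimax principle, the $j$-th eigenvalue of $(C-\gamma C_0,B-\gamma B_0)$ is at most $1/(\mu_j-\nu)$.

The eigenvalues of $(C_0,B_0)$ are $1/(\theta_j-\nu)$. It remains to apply Lemma 2 with $d_j=\theta_j-\nu$, $d_j'=\theta_j'-\nu$ and $d_j^*=\mu_j-\nu$. □

### A.6 Proof of Theorem 4

The construction adds guard vectors to the three-dimensional extremal configuration of [9]. Put $t=\mu_{k-1}$ and $\mathcal N=\operatorname{span}\{u_j\}_{j\ge k}$. Let $T$ be the restriction of $t-M$ to $\mathcal N$, which is positive definite.

By the converse of Cauchy's theorem [2], any numbers that interlace the eigenvalues of a symmetric matrix are its Ritz values in some hyperplane. Hence there is a unit vector $y\in\operatorname{span}\{u_k,\dots,u_n\}$ whose orthogonal complement $\mathcal G$ in that span has the Ritz values $\vartheta_j$. Let

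$$z=u_{N-1},\qquad K=aI+(b-a)zz^T,\qquad r=a^{-1/2}y+b^{-1/2}z .$$

For $\mu_k<\theta\le t$, let $w_\theta\in\mathcal N$ solve $(\theta-M)w_\theta=r$. For $\theta<t$ put

$$\varepsilon=\Big(\frac{t-\theta}{(r,w_\theta)}\Big)^{1/2},\qquad x=u_{k-1}+\varepsilon w_\theta,\qquad \mathcal I=\operatorname{span}\{u_0,\dots,u_{k-2},x\}+\mathcal G .$$

The vector $s=(\theta-M)x=\varepsilon r-(t-\theta)u_{k-1}$ is orthogonal to $\mathcal I$. Thus $x$ is a Ritz vector, and the first $k$ Ritz values are $\mu_0,\dots,\mu_{k-2},\theta$. As $\theta\to t$ we have $x\to u_{k-1}$, so the other Ritz values tend to $\vartheta_j$.

Only the terms with $j=k-1$ contribute to the sums in the theorem. It therefore suffices to find the limit of $(t-\theta')/(t-\theta)$, where $\theta'=\mu^{i+1}_{k-1}$.

Since $Ks+a(t-\theta)x=\varepsilon\big(Kr+a(t-\theta)w_\theta\big)$, the trial subspace for $p=k$ is

$$\mathcal X=\operatorname{span}\{u_0,\dots,u_{k-2},x\}+\mathcal W_\theta,\qquad \mathcal W_\theta=\mathcal G+\operatorname{span}\{Kr+a(t-\theta)w_\theta\}\subset\mathcal N .$$

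Consequently,

$$t-\theta=\frac{T[\varepsilon w_\theta]}{1+\|\varepsilon w_\theta\|^2},\qquad t-\theta'=\min_{f\in\varepsilon w_\theta+\mathcal W_\theta}\frac{T[f]}{1+\|f\|^2}.$$

The minimizer $f$ tends to zero, because $T>0$ and $t-\theta'\to0$. Also $\mathcal W_\theta\to\mathcal W_t$, because $Kr\notin\mathcal G$. Hence

$$\lim_{\theta\to t}\frac{t-\theta'}{t-\theta}=\min_{g\in\mathcal W_t}\frac{T[w_t-g]}{T[w_t]}=1-\frac{\max_{g\in\mathcal W_t}\big(2(r,g)-T[g]\big)}{T^{-1}[r]}. \tag{28}$$

Define $S[v]=\min_{g\in\mathcal G}T[v+g]$ on $\operatorname{span}\{y,z\}$. This form is diagonal in the basis $y,z$. We have $S[z]=t-\mu_{N-1}$ and, by the Schur determinant formula,

$$S[y]=\frac{\prod_{j=k}^n(t-\mu_j)}{\prod_{j=k}^{n-1}(t-\vartheta_j)}.$$

Put $\alpha=aS[y]$ and $\beta=bS[z]$. Since $r\perp\mathcal G$, we have $T^{-1}[r]=S^{-1}[r]=1/\alpha+1/\beta$, and the maximum in (28) equals

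$$\frac{(r,Kr)^2}{S[Kr]}=\frac4{\alpha+\beta}.$$

The limit (28) is therefore $1-4\alpha\beta/(\alpha+\beta)^2=q(\beta/\alpha)^2$. Since $\vartheta_j\ge\mu_{j+1}$, formula (7) gives $\beta/\alpha=\lim\kappa_i$. This proves the first statement.

For the second statement take $y=u_m$. Then $\mathcal G$ is spanned by eigenvectors orthogonal to $x$. The guard residuals vanish, so $\mathcal X$ is the same for $p=n$ as for $p=k$. Finally, $S[y]=t-\mu_m$, and hence $q(\beta/\alpha)=q_*$. □
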